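# Market-Contingent Regulation of Herding and Quadratic Growth of the Expected Fund

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator can counter herding by lowering the weight that a follower attaches to a leader's decision. In the regulator-leader-follower game of Wang and Zhao (2026), this weight is set once, and the follower's expected terminal fund grows at most linearly in the horizon $T$. We ask what the regulator can achieve by committing to a weight that varies with the price path. Suppose that the investors have exponential utilities with different risk coefficients and that the weight can be brought arbitrarily close to zero. We prove that the supremum of the expected fund is $c_1T^2-c_2T\ln T+O(T)$, with explicit positive constants that do not depend on the follower's positive herd coefficient. Thus, over long horizons, managing herding yields far more than eliminating it, whichever investor is more risk-averse. We also determine how a floor on the weight limits this growth. The policies can be made individually rational and incentive compatible against under-reporting, using compensation that the model treats as a free transfer.

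## 1. Introduction

An investor who copies a prominent leader ends up with a portfolio suited to someone else's attitude to risk. It is natural to think that the most a regulator can do for a follower who copies an overly cautious leader is to remove the urge to copy. However, a follower who expects to herd in some future market states, and not in others, will hedge against those states today. A regulator who chooses *when* herding is allowed therefore has a second instrument. We study how powerful it is.

### 1.1 Investment and Regulation under Herding

Merton (1969) solves the dynamic portfolio problem of a rational investor. Wang and Zhao (2024) add a quadratic penalty for departing from a leader's decision and find the optimal deterministic decision. Wang and Zhao (2026) introduce a regulator who reduces the weight of this penalty, compensates the follower, and measures social welfare by the expected terminal fund. Their policy is a switch. The strongest policy is applied to a strongly herding follower who is less risk-averse than the leader, and no policy is applied otherwise. The policy stays fixed throughout the horizon, and the resulting expected fund lies between those of the two rational investors.

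### 1.2 Dynamic Incentives and Stackelberg Games

Stackelberg games in which the first mover commits to a process adapted to the noise are studied by Yong (2002) and Bensoussan et al. (2015). Using the responding player's continuation value as a state variable is a standard idea in contract theory (Sannikov (2008); Cvitanić et al. (2017)), and Hernández et al. (2024) use it to turn Stackelberg games into control problems with a terminal target. We use this idea with the follower's conditional marginal utility. The resulting equation has the form of the backward equation of Hu et al. (2005) for exponential utility under given portfolio constraints. Our construction also uses the growth-optimal betting rule (Kelly (1956); Breiman (1961)). For related long-run problems of extracting fees from a growing fund, see Guasoni and Wang (2015). To our knowledge, the regulator's problem for a market-contingent herd coefficient has not been studied.

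We solve this problem to second order in the horizon. Let $\alpha\neq\tilde\alpha$ be the follower's and the leader's risk coefficients, and let $\nu$ and $\sigma$ be the excess return and the volatility. If the regulator may lower a positive herd coefficient to any positive level, the supremum of the expected terminal fund is
$$
\frac{(\tilde\alpha-\alpha)^2\nu^4}{8\alpha\tilde\alpha^2\sigma^4}\,T^2-\frac{\nu^2}{\alpha\sigma^2}\,T\ln T+O(T).
$$
The upper bound covers all admissible policies, and the lower bound comes from an explicit switching policy. We also show how deep a reduction is needed for superlinear growth. Finally, for a strongly herding follower with $\alpha<\tilde\alpha$, we give an explicit finite horizon beyond which a single lapse of the policy beats every constant policy.

## 2. Problem Formulation

We keep the market, the preferences and the welfare criterion of Wang and Zhao (2026), and let the policy and the follower's decision depend on past prices.

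### 2.1 The Financial Market and the Leader

There is a risk-free asset with interest rate $r$ and a risky asset with constant excess return $\nu>0$ and volatility $\sigma>0$, driven by a Wiener process $z$. All processes are progressively measurable for the augmented filtration of $z$, which is also that of the price. We write $\mathbb E_t$ for conditional expectation. The leader has risk coefficient $\tilde\alpha>0$ and invests the rational amount
$$
\tilde\pi_t=\frac{\nu}{\tilde\alpha\sigma^2}e^{r(t-T)}
$$
in the risky asset.

### 2.2 The Follower

The follower chooses a decision $\pi$ with $\mathbb E\int_0^T\pi_t^2dt<\infty$, and the fund satisfies
$$
dx_t=(rx_t+\nu\pi_t)\,dt+\sigma\pi_t\,dz_t,\qquad x_0=0.
$$
The utility is $\varphi(x)=-\alpha^{-1}e^{-\alpha x}$ with $\alpha>0$, and the deviation from the leader is
$$
\delta(\pi)=\frac12\int_0^Te^{2r(T-t)}(\pi_t-\tilde\pi_t)^2dt.
$$
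Without regulation, the follower maximizes
$$
W_\eta(\pi):=\mathbb E\varphi(x_T)-\eta\,\mathbb E\delta(\pi),\tag{1}
$$
where $\eta>0$ is the *herd coefficient*. We assume throughout that $\alpha\ne\tilde\alpha$, since otherwise the follower copies the leader under every policy.

### 2.3 The Regulator

**The policy.** At time zero the regulator commits to a process $q_t\ge0$, which changes the herd coefficient to $\eta_t=\eta-u(q_t)$. It may depend on past prices, but not on the follower's trades. The follower's *optimal response* maximizes
$$
\mathbb E\varphi(x_T)-\frac12\mathbb E\int_0^T\eta_te^{2r(T-t)}(\pi_t-\tilde\pi_t)^2dt.\tag{2}
$$
A policy has *depth* at most $\Lambda$ if $\eta e^{-\Lambda}\le\eta_t\le\eta$. It is *admissible* if this holds for some finite constant $\Lambda$. Intervening costs a fixed amount $\kappa$.

**The compensation and the report.** As in Wang and Zhao (2026), the follower reports a value $\hat\eta\le\eta$ and receives a compensation $c(\hat\eta)$ with utility $v(c(\hat\eta))$. The compensation is a transfer and does not enter social welfare.

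We take $u$ and $v$ to be increasing bijections of $[0,\infty)$. The strongest policy in Wang and Zhao (2026) is $q=\eta$. Imposing $q_t\le\eta$ amounts to fixing the depth at $\ln\{\eta/(\eta-u(\eta))\}$. We allow every depth.

### 2.4 The Overall Optimization Problem

With $x_T$ generated by the optimal response, we define
$$
V(T,\Lambda):=\sup\{\mathbb Ex_T:\text{depth at most }\Lambda\},\qquad V(T):=\sup_{\Lambda<\infty}V(T,\Lambda).
$$
Theorem 2 below shows that the incentive constraints do not lower these values.

It is convenient to remove the units. Let
$$
S:=\frac{\nu^2T}{\sigma^2},\qquad b:=\frac{\alpha}{\tilde\alpha},\qquad k:=1-b\ne0,\qquad\bar\lambda:=\frac{\eta}{\alpha\sigma^2}.
$$
On the clock $s=\nu^2t/\sigma^2$, put
$$
B_s=\frac\nu\sigma z_t,\qquad X_s=\alpha e^{r(T-t)}x_t,\qquad P_s=\frac{\alpha\sigma^2}{\nu}e^{r(T-t)}\pi_t,\qquad\lambda_s=\frac{\eta_t}{\alpha\sigma^2}.
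$$
For these variables we again call the time $t\in[0,S]$. Then $B$ is a standard Wiener process and $dX=P\,dR$, where $R_t:=t+B_t$. Maximizing (2) is the same as minimizing
$$
J_\lambda(P):=\mathbb Ee^{-X_S}+\frac12\mathbb E\int_0^S\lambda_t(P_t-b)^2dt
$$
over processes with $\|P\|^2:=\mathbb E\int_0^SP_t^2dt<\infty$. The leader's decision is $P=b$, the follower's rational decision is $P=1$, and $\alpha\mathbb Ex_T=\mathbb EX_S$.

In statements about large $S$, the letter $C$ and the symbol $O(\cdot)$ denote bounds that depend only on $b$ and $\bar\lambda$. All proofs are in the Supplementary File.

## 3. The Optimal Response and the Dynamic Mechanism

We first describe the follower's response to an arbitrary policy. We then treat the incentive constraints and optimize the policy.

### 3.1 The Follower's Optimal Response

**Theorem 1.** *Every admissible policy has a unique optimal response $P$. Define*
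$$
M_t:=\mathbb E_te^{-X_S},\qquad\Gamma_t:=\ln M_t+X_t+\tfrac12(S-t).\tag{3}
$$
*There are processes $Z$ and $D$ such that*
$$
P=1+Z-D,\qquad d\Gamma=Z\,dR-\tfrac12D^2dt,\tag{4}
$$
$$
MD=\lambda(P-b).\tag{5}
$$
*Moreover,*
$$
0\le\Gamma_t\le\tfrac12k^2(S-t).\tag{6}
$$

By (3), the follower's expected utility of the fund equals that of a rational investor who owes the amount $\Gamma_t$. We call $\Gamma$ the *herding liability*. Theorem 1 splits the decision into the rational decision, a hedge $Z$ of the liability, and a distortion $D$ caused by current herding. The liability is largest when the follower is certain to copy the leader until the end.

### 3.2 The IR and IC Constraints

Let $\omega(\eta,\hat\eta)$ be the optimal response of a follower with herd coefficient $\eta$ who reports $\hat\eta$. Following Wang and Zhao (2026), the follower judges the mechanism by the undistorted objective (1). *Individual rationality* (IR) and *incentive compatibility* (IC) require, respectively,
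$$
W_\eta(\omega(\eta,\eta))+v(c(\eta))\ge\sup_\pi W_\eta(\pi),
$$
$$
W_\eta(\omega(\eta,\eta))+v(c(\eta))\ge W_\eta(\omega(\eta,\hat\eta))+v(c(\hat\eta))\quad\text{for all }\hat\eta\le\eta.
$$

**Theorem 2.** *Let $h$ be a process with values in $[\underline\eta,\eta_0]$, where $\underline\eta>0$, and let $\omega$ maximize (2) for $\eta_t=h_t$. For reports $\hat\eta\ge\eta_0$, set*
$$
q_t(\hat\eta)=u^{-1}(\hat\eta-h_t),\qquad c(\hat\eta)=v^{-1}\!\left(2\hat\eta^2\,\mathbb E\delta(\omega)/\underline\eta\right).
$$
*For smaller reports, use no policy and no compensation. This mechanism satisfies IR and IC, and every follower with $\eta\ge\eta_0$ who reports truthfully chooses $\omega$.*

Theorem 2 shows that any admissible policy can be implemented although the herd coefficient is private. We may therefore fix $\eta$ and study the policy alone.

### 3.3 The Regulator's Policy

**Case 1 (constant policies).** This is the policy class of Wang and Zhao (2026). It includes the absence of regulation.

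**Theorem 3.** *Under every constant admissible policy, $|\alpha\mathbb Ex_T-bS|\le|k|S$. In particular, $\alpha\mathbb Ex_T\le S$ if $\alpha<\tilde\alpha$.*

Theorem 3 shows that constant policies give at most linear growth, even when the follower reacts to prices. If $\alpha<\tilde\alpha$, they never exceed the rational level $S$, which corresponds to eliminating herding.

**Case 2 (a single lapse).** The rational level can be exceeded by relaxing the policy once.

**Theorem 4.** *Suppose that $\alpha<\tilde\alpha$ and $e^{k^2S/2}>1+kS$. Then, for all sufficiently large $\eta$, some admissible policy gives $\alpha\mathbb Ex_T>S$. Its coefficient $\eta_t$ takes two values, and it takes the higher one on a single random interval.*

For example, if $\tilde\alpha=10\alpha$, the condition holds for all $S\ge3.6$. In the proof, the regulator announces that the policy will lapse if the market rises sharply. The follower hedges this prospect by holding more of the risky asset beforehand.

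**Case 3 (general policies).** Repeating the lapse changes the order of growth. This is our main result.

**Theorem 5.** *Fix $\alpha\ne\tilde\alpha$ and $\eta>0$. As $T\to\infty$,*
$$
\alpha V(T)=\frac{k^2}{8}S^2-S\ln S+O(S).\tag{7}
$$

Theorem 5 shows that neither of the two leading terms depends on the herd coefficient. The policy that achieves (7) alternates between two kinds of spells.

- In a *free spell*, herding is suppressed, and future policy is arranged so that the liability follows the Kelly rule $Z=\Gamma$. The follower hedges the liability and earns the excess return on the hedge.
- In a short *herding spell*, the liability is very volatile, while the follower stays near the leader and leaves it unhedged. The liability is thus discharged by bearing risk, which the expected fund does not register.

The Kelly rule has logarithmic growth rate $1/2$. A liability that is repeatedly cut back to a level $K$ therefore yields about $K/2$ per unit of time. Taking $K$ to be the upper bound in (6) and integrating gives $k^2S^2/8$. But the liability can never cross that bound, and returning from its neighborhood takes time. The best safety margin is about $2\ln S$, which produces the term $-S\ln S$.

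Next, we limit the strength of the policy.

**Theorem 6.** *Fix $\alpha\ne\tilde\alpha$ and $\eta>0$. For all sufficiently large $S$ and all $\Lambda\ge0$,*
$$
(1-CS^{-1/2})\,\Theta-CS\le\alpha V(T,\Lambda)\le\Theta+CS,\qquad\Theta:=\min\left\{\Lambda,\frac{k^2S^2}{8}\right\}.
$$
*Hence $\alpha V(T,\Lambda)\sim\Theta$ if $\Lambda/S\to\infty$, and $V(T,\Lambda)=O(T)$ if $\Lambda=O(S)$.*

Theorem 6 shows that, to leading order in the superlinear range, each further factor $e$ by which the herd coefficient can be reduced is worth $1/\alpha$, until the level (7) is reached. Quadratic growth needs a policy that can practically switch herding off. A fixed depth gives at most linear growth.

## 4. Impact of Dynamic Regulation on Social Welfare

Let $\bar x_T$ be the terminal fund without regulation, and let $g:=V(T)-\mathbb E\bar x_T$ be the *economic gain*.

**Theorem 7.** *Fix $\alpha\ne\tilde\alpha$ and $\eta>0$.*

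1. *We have $\alpha g=k^2S^2/8-S\ln S+O(S)$. In particular, $g>\kappa$ for all sufficiently large $T$.*
2. *Every admissible policy and compensation that satisfy IR obey*
$$
\alpha\,v(c(\eta))\ge\frac{\bar\lambda}{2S}(\alpha\mathbb Ex_T-bS)^2-\frac{\bar\lambda k^2S}{2}-1.
$$

The first part shows that the switch structure does not extend to market-contingent policies of unrestricted depth. Over a long horizon the regulator intervenes even if the follower is more risk-averse than the leader.

The second part shows that a quadratic gain requires a compensation utility of order at least $T^3$. Theorem 5 is therefore also a warning about the welfare criterion. A regulator who maximizes the expected fund and regards transfers as free will preserve herding and use it to induce very large positions.

## 5. Conclusion

We studied the regulation of herding when the regulator commits to a policy that depends on past prices. The prospect of future herding acts as a liability that the follower hedges. With different risk coefficients and unrestricted depth, the supremum of the expected fund grows quadratically in the horizon, and we identified its first two terms. With limited depth, we found its leading order throughout the superlinear range. The $O(T)$ term and the optimal policy at a fixed horizon and depth remain open.

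## References

Bensoussan, A., Chen, S., and Sethi, S.P. (2015). The maximum principle for global solutions of stochastic Stackelberg differential games. *SIAM Journal on Control and Optimization*, 53.

Breiman, L. (1961). Optimal gambling systems for favorable games. *Proceedings of the Fourth Berkeley Symposium*, 1.

Cvitanić, J., Possamaï, D., and Touzi, N. (2017). Moral hazard in dynamic risk management. *Management Science*, 63.

Guasoni, P. and Wang, G. (2015). Hedge and mutual funds' fees and the separation of private investments. *Finance and Stochastics*, 19.

Hernández, C., Hernández Santibáñez, N., Hubert, E., and Possamaï, D. (2024). Closed-loop equilibria for Stackelberg games: a story about stochastic targets. arXiv:2406.19607.

Hu, Y., Imkeller, P., and Müller, M. (2005). Utility maximization in incomplete markets. *Annals of Applied Probability*, 15.

Kelly, J.L. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35.

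Merton, R.C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. *Review of Economics and Statistics*, 51.

Sannikov, Y. (2008). A continuous-time version of the principal-agent problem. *Review of Economic Studies*, 75.

Wang, H. and Zhao, H.V. (2024). Optimal investment with herd behaviour using rational decision decomposition. *43rd Chinese Control Conference*. arXiv:2401.07183.

Wang, H. and Zhao, H.V. (2026). Mechanism design for investment regulation under herding. arXiv:2604.11100.

Yong, J. (2002). A leader-follower stochastic linear quadratic differential game. *SIAM Journal on Control and Optimization*, 41.

---

# The Supplementary File

## A. Proof of Theorems

### A.1 Theorem 1

The functional $J_\lambda$ is strongly convex, lower semicontinuous by Fatou's lemma, and finite at $P=b$. It therefore has a unique minimizer. The martingale $M$ is positive, so by martingale representation we may define $D$ by
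$$
dM=M(D-1)\,dB.\tag{A.1}
$$
With $Z:=P+D-1$, Itô's formula gives (4). If $Y=\int_0^\cdot H\,dR$, the product rule shows that
$$
MY-\int_0^\cdot MDH\,dt\quad\text{is a local martingale.}\tag{A.2}
$$

Take $H=\operatorname{sign}(MD-\lambda(P-b))$. Let $\zeta_j\le S$ be the first time that $M+|Y|+\int_0^\cdot M^2(D-1)^2dt$ reaches $j$. Perturbing $P$ in the direction $H1_{[0,\zeta_j]}$ changes $X_S$ by a multiple of the bounded variable $Y_{\zeta_j}$. We may thus differentiate $J_\lambda$, and (A.2) gives
$$
0=\mathbb E[M_SY_{\zeta_j}]-\mathbb E\int_0^{\zeta_j}\lambda(P-b)H\,dt=\mathbb E\int_0^{\zeta_j}|MD-\lambda(P-b)|\,dt.
$$
Letting $j\to\infty$ proves (5).

For a stopping time $\zeta$, switching to $P=b$ after $\zeta$ on an event known at $\zeta$ cannot lower $J_\lambda$. Hence
$$
M_\zeta+\frac12\mathbb E_\zeta\int_\zeta^S\lambda(P-b)^2dt\le\exp\left\{-X_\zeta+\left(\tfrac12b^2-b\right)(S-\zeta)\right\}.\tag{A.3}
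$$
Since $b^2/2-b=(k^2-1)/2$, this gives the upper bound in (6). By convexity,
$$
e^{-X_S}\ge e^{-X_t-(R_S-R_t)}\left(1-\int_t^S(P-1)\,dR\right).
$$
Apply (A.2) to the exponential martingale with $D=0$. The local martingale there is dominated by an integrable variable, so the right side has conditional mean $e^{-X_t-(S-t)/2}$. Thus $\Gamma_t\ge0$. ∎

### A.2 Theorem 2

We use the original units, and $\|\cdot\|$ is the $L^2$ norm on $\Omega\times[0,T]$. Describe a decision by $Y_t=e^{r(T-t)}(\pi_t-\tilde\pi_t)$. A report $\hat\eta\in[\eta_0,\eta]$ leads to the coefficient $h+s$, where $s=\eta-\hat\eta$. Let $Y^s$ be the optimal response, so that $\|Y^0\|^2=2\mathbb E\delta(\omega)$. Adding the strong convexity inequalities at the two optimizers gives
$$
\underline\eta\|Y^s-Y^0\|^2\le\frac s2\left(\|Y^0\|^2-\|Y^s\|^2\right)\le s\|Y^0\|\,\|Y^s-Y^0\|.
$$
Since $Y^0$ is optimal for $h$, every $Y$ satisfies
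$$
W_\eta(Y)-W_\eta(Y^0)\le\frac12\mathbb E\int_0^T(\eta-h)\left((Y^0)^2-Y^2\right)dt.\tag{A.4}
$$
For $Y=Y^s$, the right side is at most
$$
\eta\|Y^0\|\,\|Y^s-Y^0\|\le\eta s\|Y^0\|^2/\underline\eta\le(\eta^2-\hat\eta^2)\|Y^0\|^2/\underline\eta=v(c(\eta))-v(c(\hat\eta)).
$$
This is IC for reports $\hat\eta\ge\eta_0$. For any $Y$, the right side of (A.4) is at most $\eta\|Y^0\|^2/2\le v(c(\eta))$. This gives IR, and IC for reports below $\eta_0$. A follower with $\eta<\eta_0$ is unregulated and unpaid under every available report. ∎

### A.3 Theorem 3

By (6), $\mathbb Ee^{-X_S}\ge e^{-S/2}$. For constant $\lambda$, the inequality $J_\lambda(P)\le J_\lambda(1)=e^{-S/2}+\lambda k^2S/2$ then gives $\|P-b\|^2\le k^2S$. Since $\mathbb EX_S=\mathbb E\int_0^SP\,dt$, the Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Theorem 4

We first introduce a device that is also used for Theorems 5 and 6. A *plan* consists of a constant $\Gamma_0$ and bounded processes $Z,D$ such that the process $\Gamma$ in (4) satisfies $\Gamma_S=0$. It determines $P=1+Z-D$, the fund $X$, and $M:=\exp\{\Gamma-X-(S-t)/2\}$. Then (A.1) holds, $M$ is a martingale with moments of all orders, and $M_S=e^{-X_S}$.

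Let $\rho(y):=e^{-y}-1+y\ge0$. For every decision $P'$ with fund $X'$, (A.2) gives
$$
\mathbb Ee^{-X'_S}=\mathbb Ee^{-X_S}-\mathbb E\int_0^SMD(P'-P)\,dt+\mathbb E\left[e^{-X_S}\rho(X'_S-X_S)\right].\tag{A.5}
$$
We also record a consequence of Itô's formula. If $dG=Z\,dR-\frac12(Z+k)^2dt$ and $d\ell=-\frac12k^2dt$, then
$$
de^{G-\ell}=e^{G-\ell}Z\,(dB+b\,dt).\tag{A.6}
$$

**The plan.** Here $0<k<1$. Put $L_t=k^2(S-t)/2$. By assumption, there is $t_0\in(0,S)$ with
$$
\vartheta:=\frac{k(S-t_0)}{e^{L_{t_0}}-1}<1.
$$
Choose $\epsilon\in(0,L_{t_0})$ with $\vartheta e^\epsilon<1$, and then $R^*$ with $e^{t_0/2-R^*}<1-\vartheta e^\epsilon$.

Let $\mathbb Q$ have density $e^{t_0/2-R_{t_0}}$, so that $R$ is a $\mathbb Q$-Wiener process on $[0,t_0]$. On this interval, set $D=0$ and
$$
\Gamma_t=\mathbb E^{\mathbb Q}_t\min\{\epsilon,(R_{t_0}-R^*)^+\}.
$$
The payoff is 1-Lipschitz, so $|Z|\le1$. Also, $\Gamma_0\le e^{t_0/2-R^*}\mathbb E\Gamma_{t_0}$.

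After $t_0$, set $Z=-h$ and $D=k-h$ for a large constant $h$, so that $P=b$. Continue until the first time $\zeta$ at which $\Gamma_t\in\{0,L_t\}$. Since $L_S=0$, we have $\zeta\le S$. After $\zeta$, set $Z=0$, with $D=0$ if $\Gamma_\zeta=0$ and $D=k$ otherwise. In both cases $\Gamma_S=0$.

Let $p=\mathbb P(\Gamma_\zeta>0)$. On $[t_0,\zeta]$ the drift of $\Gamma$ is at most $-h$, so $\mathbb E(\zeta-t_0)\le\epsilon/h$. By (A.6), $e^{\Gamma-L}$ is a supermartingale there. Hence $p+(1-p)e^{-L_{t_0}}\le\mathbb Ee^{\Gamma_{t_0}-L_{t_0}}$, which gives $k(S-t_0)p\le\vartheta e^\epsilon\mathbb E\Gamma_{t_0}$. Therefore
$$
\begin{aligned}
\mathbb EX_S-S&\ge\mathbb E\Gamma_{t_0}-\Gamma_0-k\epsilon/h-k(S-t_0)p\\
&\ge\left(1-e^{t_0/2-R^*}-\vartheta e^\epsilon\right)\mathbb E\Gamma_{t_0}-k\epsilon/h,
\end{aligned}
$$
which is positive for large $h$.

**The policy.** Let $\mathcal H$ be the interval $[t_0,\zeta]$ if $\Gamma_\zeta=0$, and $[t_0,S]$ otherwise. Then $P=b$ on $\mathcal H$ and $D=0$ off $\mathcal H$. For $j\ge1$, let $\lambda^j=j$ on $\mathcal H$ and $\lambda^j=1/j$ elsewhere, and let $P^j$ be the optimal response.

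Combine $J_{\lambda^j}(P^j)\le J_{\lambda^j}(P)$ with (A.5), and use $MD(P^j-b)\le\frac j4(P^j-b)^2+M^2D^2/j$ on $\mathcal H$. This gives
$$
\mathbb E\left[e^{-X_S}\rho(X^j_S-X_S)\right]+\frac{\|P^j-b\|^2}{4j}\le\frac{\|MD\|^2+\|P-b\|^2}{j}.
$$
Thus $X^j_S$ is bounded in $L^2$ and converges to $X_S$ in probability. So $\mathbb EX^j_S>S$ for some $j$, and $\lambda^j$ is admissible whenever $\bar\lambda\ge j$. ∎

### A.5 Theorem 5: The Upper Bound

Fix an admissible policy. By (4) and (5), $D(Z+k-D)\ge0$, that is,
$$
D\text{ lies between }0\text{ and }Z+k.\tag{A.7}
$$

Let $a=4\max\{1,b^2\}$. For a constant $L_*\ge2$, define the following functions of time:
$$
L=\frac{k^2}2(S-t)+L_*,\quad K=L-2\ln L+\ln(4a),\quad A=\frac{L^2/2-2L\ln L}{k^2},\quad\epsilon=\frac KA.
$$
As $L\to\infty$, we have $\epsilon\sim2k^2/L$ and $d\ln\epsilon/dL\sim-1/L$. We can therefore fix $L_*$, depending only on $b$, so that
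$$
L/2\le K\le L,\qquad ae^{L-K}\le K^2,\qquad0<\epsilon\le\tfrac12,\qquad\dot\epsilon\ge0.
$$
Uniformly in $t$ and $S$,
$$
K\epsilon=O(1),\qquad\dot K=-\tfrac12k^2+O(1/K),\qquad\dot A=-\tfrac12K+O(1).\tag{A.8}
$$

By (6), $G:=\Gamma+1\in[1,L]$. Define
$$
f(y)=\frac{1-\epsilon}{K}(e^y-1)+\frac a{K^3}(e^y-1)^2,
$$
$$
U(t,G)=\begin{cases}A\,(G/K)^\epsilon,&G\le K,\\[2pt] A+y-\int_0^yf(\xi)\,d\xi,&y:=G-K\ge0.\end{cases}
$$
At $G=K$, both pieces give $U=A$, $U_G=1$, $U_{GG}=-(1-\epsilon)/K$ and $U_t=\dot A-\dot K$. So $U$ is of class $C^{1,2}$. By (A.1) and (4), the drift of $-\ln M+U(t,G)$ is
$$
\mathcal D=\tfrac12-D+\tfrac12D^2(1-U_G)+ZU_G+\tfrac12Z^2U_{GG}+U_t.
$$
We show that $\mathcal D\le C$.

**The region $G\le K$.** Here $U_G\ge1$, and (A.7) gives $-D\le|k|+Z^-$. Hence $-D+ZU_G\le|k|+Z^+U_G$. Moreover,
$$
Z^+U_G+\tfrac12Z^2U_{GG}\le\frac{U_G^2}{2|U_{GG}|}=\frac{K(G/K)^\epsilon}{2(1-\epsilon)}.
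$$
Since $\dot\epsilon\ln(G/K)\le0$, we also have $U_t\le(G/K)^\epsilon(\dot A-\dot K)$. By (A.8), $\mathcal D\le C$.

**The region $0\le y\le L-K$.** From $ae^y\le K^2$ we get $0\le f\le2(e^y-1)/K\le K$. Therefore
$$
f'-f=\frac{1-\epsilon}K+\frac{a(e^{2y}-1)}{K^3}\ge\frac{1-\epsilon}K+\frac{af^2}{4K}.\tag{A.9}
$$
In particular, $\int_0^yf\le f(y)\le K$. The two coefficients in $f$ have logarithmic time derivatives of order $1/K$. With (A.8), this gives
$$
U_t=\dot A-\dot K(1-f)+O(1)=-\tfrac12K-\tfrac12k^2f+O(1).
$$
Since $1-U_G=f\ge0$, the drift $\mathcal D$ is convex in $D$, and it suffices to check the endpoints in (A.7).

For $D=0$, (A.9) gives $f'\ge(1-\epsilon)(1+f^2)/K$, so
$$
\mathcal D\le\frac12+\frac{(1-f)^2}{2f'}+U_t\le\frac12+\frac K{2(1-\epsilon)}+U_t\le C.
$$
For $D=Z+k$, maximizing over $Z$ and using (A.9) gives
$$
\mathcal D=\tfrac12-k+\tfrac12k^2f-bfZ-\tfrac12(f'-f)Z^2+U_t\le\frac{2b^2K}a-\frac K2+C\le C.
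$$

Thus $-\ln M+U-Ct$ is a local supermartingale. By (3) and (6), it is dominated by $\sup_t|X_t|$ plus a constant, so it is a supermartingale. Now $-\ln M_S=X_S$, $-\ln M_0\le S/2$, and $U(S,1)>0$. Hence
$$
\mathbb EX_S\le\tfrac12S+A(0)+L(0)+CS=\frac{k^2}8S^2-S\ln S+O(S).\qquad∎
$$

### A.6 Theorem 5: The Lower Bound

We construct a plan and a process $\lambda\in[0,\bar\lambda/2]$ that satisfy (5), and then make $\lambda$ strictly positive. Throughout, $S$ is large. Put
$$
\beta:=4(1+|k|)^2,\qquad n_t:=\ln\frac{\bar\lambda}{16M_t}.
$$
By (A.1),
$$
dn=(1-D)\,dB+\tfrac12(1-D)^2dt=(1-D)\,dR+\tfrac12(D^2-1)\,dt.\tag{A.10}
$$

The first lemma completes a plan that has been defined up to a stopping time.

**Lemma A.** *Suppose that, at a stopping time $\zeta$,*
$$
0<\Gamma_\zeta\le\tfrac12k^2\left(\min\{S-\zeta,\,n_\zeta/\beta\}-1\right).\tag{A.11}
$$
*Then $Z,D,\lambda$ can be chosen on $[\zeta,S]$ so that $|Z|\le|k|$, $|D|\le|k|$, $0\le\lambda\le\bar\lambda/2$, (5) holds, and $\Gamma_S=0$.*

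*Proof.* For $\tau=S-t\ge0$ and $n\ge0$, let
$$
\Psi(\tau,n)=-\ln\left(e^{-\tau}+e^{-n/\beta}-e^{-\tau-n/\beta}\right),\qquad w=e^{\Psi-n/\beta}\in[e^{-n/\beta},1].
$$
Then $\Psi\ge\min\{\tau,n/\beta\}-\ln2$, and $\Psi=0$ if $\tau=0$ or $n=0$. For $\tau>0$, differentiation gives
$$
\Psi_\tau=1-w,\qquad0<\Psi_n\le w/\beta,\qquad-\Psi_n\le\Psi_{nn}\le0.
$$

By (A.11), $\theta:=\Gamma_\zeta/\Psi(S-\zeta,n_\zeta)\in(0,k^2/2]$. We keep $\Gamma=\theta\Psi$. By (4) and (A.10), this holds if $Z=\theta\Psi_n(1-D)$ and
$$
(1+\theta\Psi_n)D^2-\theta\left[2\Psi_\tau+\Psi_n-\Psi_{nn}(1-D)^2\right]=0.
$$
This quadratic in $D$ has leading coefficient at least $1$ and is negative at $0$. So it has one simple root of each sign, and we choose the root with the sign of $k$.

At $D=k(1-w/4)$, the first term is at least $k^2(1-w/2)$ and the bracket is at most $2-w$. The quadratic is thus nonnegative there, and the root satisfies $0<D/k\le1-w/4$. It follows that
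$$
|Z|\le\frac{k^2w(1+|k|)}{2\beta}\le\frac{|k|w}8,\qquad\frac{P-b}k=\frac{k-D+Z}k\ge\frac w8.
$$
Hence $\lambda:=MD/(P-b)$ satisfies
$$
0\le\lambda\le8M/w\le\tfrac12\bar\lambda e^{-n+n/\beta}\le\bar\lambda/2.
$$

The root is bounded, and it is smooth in $(\tau,n)$ for $\tau>0$. So (A.10) has a strong solution until $n=0$ or $t=S$, and at that time $\Gamma=0$. Afterwards, take $Z=D=\lambda=0$. ∎

**The switching rule.** The data are a function $\ell_t=\ell_0-k^2t/2$ and a deterministic time $t^*\le S$ such that
$$
K_t:=\ell_t-2\ln S\in[1,k^2S]\quad\text{on }[0,t^*].
$$
Start an auxiliary process $G$ at a stopping time $\zeta'\le t^*$, with $0<G_{\zeta'}\le K_{\zeta'}$. Let $\varepsilon=S^{-6}$, and alternate the following spells, beginning with a free one.

- *Free spell,* until $G=K+1$:
$$
Z=G,\qquad dG=Z\,dR,\qquad D=0,\qquad\lambda=0.
$$
- *Herding spell,* until $G=K$:
$$
Z=-b(e^{\ell-G}-1),\qquad dG=Z\,dR-\tfrac12(Z+k)^2dt,\qquad D=\frac{Z+k}{1+\varepsilon},\qquad\lambda=\frac M\varepsilon.
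$$

We have $P=1+G$ in a free spell and $P=b+\varepsilon D$ in a herding spell. So (5) holds in both.

In a free spell, $G$ is a geometric Brownian motion. In a herding spell, (A.6) shows that $Y=1-e^{G-\ell}$ solves $dY=bY(dB+b\,dt)$. Thus $\ln Y$ is a Brownian motion with drift $b^2/2$, run from $\ln(1-eS^{-2})$ to $\ln(1-S^{-2})$. Before truncation at $t^*$, the herding spells therefore have independent, identically distributed positive lengths with mean
$$
\frac2{b^2}\ln\frac{1-S^{-2}}{1-eS^{-2}}\le CS^{-2}.\tag{A.12}
$$
In particular, the switching times do not accumulate. We also have $0<G<\ell$, $|Z|\le CS^2$ and $0\le P\le CS$.

The difference $\Gamma-G$ is constant in free spells. In herding spells it increases at a rate at most $\varepsilon(Z+k)^2\le CS^{-2}$. So if $\Gamma_0=G_0$, then
$$
G\le\Gamma\le G+1\tag{A.13}
$$
for as long as such rules are used.

**Lemma B.** *Let $I$ be the indicator of the free spells, and let $F=G-K-K\ln(G/K)\ge0$. For every stopping time $\zeta\in[\zeta',t^*]$,*
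$$
X_\zeta-X_{\zeta'}\ge\frac12\int_{\zeta'}^\zeta K\,dt+I_\zeta F_\zeta-F_{\zeta'}+\int_{\zeta'}^\zeta H\,dB-\Xi,\tag{A.14}
$$
*where $|H|\le CS$, $\Xi\ge0$ and $\mathbb E_{\zeta'}\Xi\le CS$.*

*Proof.* Let $N$ be the number of free spells completed by $t^*$. Each of them raises $G-K$ by at least $1$, and an unfinished one lowers it by at most $k^2S$. The drift of $G-K$ in a free spell is at most $CS$, so $\mathbb E_{\zeta'}N\le CS^2$. By (A.12) and the strong Markov property, the total time $\tau_h$ spent in herding spells satisfies $\mathbb E_{\zeta'}\tau_h\le C$.

In a free spell, $\ln(G/K)\le1$, and Itô's formula gives
$$
dF=(G-K)\,dB+\left(G-\tfrac12K+\tfrac12k^2\ln(G/K)\right)dt.
$$
Every free spell except the first starts with $F=0$, and every one ends with $F\ge0$. Sum over these spells and use $P\ge IG$. This gives (A.14) with $H=P-I(G-K)$ and $\Xi=\frac12k^2S(1+\tau_h)$. ∎

We use the rule in two stages. The first raises $n$ until Lemma A permits a liability close to the bound (6). The second earns the gain. In both stages, (3) and (A.13) give $|X-n|\le CS$.

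**Stage 1.** Let $\gamma=1/(8\beta)$. Use the rule from time $0$ with
$$
\ell_t=\tfrac12k^2(\gamma S-t),\qquad t^*=t_1:=\gamma S/2,\qquad\Gamma_0=G_0=K_0.
$$
Then $K\ge S/C$ on $[0,t_1]$. Since $0<\Gamma_0\le S/64$, we have $3S/8\le n_0\le S$. Let $\zeta_1$ be the minimum of $t_1$ and the exit time of $n$ from $(S/4,(\beta+1)S)$. Let $E=\{n_{\zeta_1}=(\beta+1)S\}$.

We have $X_{\zeta_1}\le CS$ and $F_0=0$. Taking expectations in (A.14) gives $\mathbb E\zeta_1\le C$ and $\mathbb E[I_{\zeta_1}F_{\zeta_1}]\le CS$. Since $G\ge K$ in herding spells, we always have $\ln^+(K/G)\le1+IF/K$. Hence
$$
\mathbb E\zeta_1\le C,\qquad\mathbb E\ln^+(S/G_{\zeta_1})\le C,\qquad\mathbb P(E^c)\le\frac{\mathbb E\zeta_1}{t_1}+e^{-S/8}\le\frac CS.\tag{A.15}
$$
The last bound uses Markov's inequality and the maximal inequality for $M$.

On $E^c$ we have $\Gamma_{\zeta_1}\le\frac12k^2\gamma S+1$ and $\min\{S-\zeta_1,n_{\zeta_1}/\beta\}\ge2\gamma S$. So (A.11) holds. On this event we put $\zeta_2=\zeta_1$ and finish with Lemma A.

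**Stage 2.** On $E$, restart the rule at $\zeta_1$ from the current value of $G$, with
$$
\ell_t=\tfrac12k^2(S-1-t)-1,\qquad t^*=t_2:=S-\sqrt S.
$$
From now on, $K$ and $F$ refer to this stage. We have $G_{\zeta_1}\le K_{\zeta_1}$, so $F_{\zeta_1}\le k^2S\ln(k^2S/G_{\zeta_1})$. By (A.15), $\mathbb E[1_EF_{\zeta_1}]\le CS$.

Fix a target $n^*\in((\beta+1)S,\infty]$. Let $\zeta_2$ be the minimum of $t_2$ and the first time after $\zeta_1$ at which $n$ leaves $(\beta S,n^*)$. At $\zeta_2$ we have $n/\beta\ge S$, and (A.13) gives $\Gamma_{\zeta_2}\le\frac12k^2(S-\zeta_2-1)$. So (A.11) holds, and we finish with Lemma A.

In both stages $n\ge S/4$, so $\lambda\le\bar\lambda S^6e^{-S/4}\le\bar\lambda/2$. We have thus obtained a plan with $|P|\le CS$, together with a process $\lambda\in[0,\bar\lambda/2]$ that satisfies (5).

**The value of the plan.** Let $E'=E\cap\{n_{\zeta_2}>\beta S\}$. By (A.15) and the maximal inequality, $\mathbb P(E')\ge1-C/S$. Define
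$$
\Sigma:=\frac12\int_0^{t_2}K_t\,dt=\frac{k^2}8S^2-S\ln S+O(S).
$$
By (A.10), $n$ is a submartingale, and $X_S=n_S-\ln(\bar\lambda/16)$. Hence
$$
\mathbb EX_S\ge\mathbb En_{\zeta_2}-C.\tag{A.16}
$$
Take $n^*=\infty$, so that $\zeta_2=t_2$ on $E'$. By (A.14)–(A.16),
$$
\mathbb EX_S\ge\mathbb E[X_{\zeta_2}-X_{\zeta_1}]-CS\ge\mathbb P(E')\Sigma-k^2S\,\mathbb E\zeta_1-CS\ge\Sigma-CS.\tag{A.17}
$$

**An admissible policy.** This step applies to every $n^*$. For $\Lambda\ge\ln2$, put $\underline\lambda=\bar\lambda e^{-\Lambda}$. The policy $\lambda'=\lambda+\underline\lambda$ has depth at most $\Lambda$. Let $P'$ be its optimal response, and let $\Delta=X'_S-X_S$.

By (5) and (A.5), $J_\lambda(P')-J_\lambda(P)\ge\mathbb E[e^{-X_S}\rho(\Delta)]$. Since $J_{\lambda'}(P')\le J_{\lambda'}(P)$,
$$
\mathbb E[e^{-X_S}\rho(\Delta)]+\tfrac12\underline\lambda\|P'-b\|^2\le\tfrac12\underline\lambda\|P-b\|^2\le C\underline\lambda S^3.
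$$
It follows that $\mathbb E\Delta^2\le2(S+1)\|P'-P\|^2\le CS^4$. As $\rho\ge e-2$ on $(-\infty,-1]$, it also follows that
$$
\mathbb P(\Delta\le-1,\ X_S\le\Lambda-S)\le CS^3e^{-S}.
$$
By the Cauchy–Schwarz inequality,
$$
\alpha V(T,\Lambda)\ge\mathbb EX_S-1-CS^2\left(\mathbb P(X_S>\Lambda-S)+S^3e^{-S}\right)^{1/2}.\tag{A.18}
$$
Let $\Lambda\to\infty$ and use (A.17). This gives $\alpha V(T)\ge\Sigma-CS$. ∎

### A.7 Theorem 6

**The upper bound.** Take a policy of depth at most $\Lambda$. Let $\zeta$ be the first time that $X$ reaches $\Lambda+b^2S/2$, with $\zeta=S$ if it never does. On $\{\zeta<S\}$, the right side of (A.3) is at most $e^{-\Lambda}$. Hence $\mathbb E\int_\zeta^S(P-b)^2dt\le2/\bar\lambda$, and
$$
\mathbb EX_S=\mathbb EX_\zeta+\mathbb E\int_\zeta^SP\,dt\le\Lambda+\tfrac12b^2S+bS+\sqrt{2S/\bar\lambda}.
$$
Together with Theorem 5, this gives $\alpha V(T,\Lambda)\le\Theta+CS$.

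**The lower bound.** Use the plan of Section A.6 with a finite target $n^*\le\Sigma$. After $\zeta_2$ we have $|D|\le|k|$, so (A.10) gives $\mathbb Ee^{n_S-n_{\zeta_2}}\le e^{(1+|k|)^2S}$. Since $n_{\zeta_2}\le n^*$, there is a constant $C_1$, independent of $n^*$, such that
$$
\mathbb P(X_S>n^*+C_1S)\le e^{-S}.
$$

Choose $n^*=\min\{\Lambda-(C_1+1)S,\ \Sigma\}$. If this is at most $(\beta+1)S$, then $\Theta=O(S)$, and the bound follows from Theorem 3. Otherwise, (A.16) and (A.18) give $\alpha V(T,\Lambda)\ge\mathbb En_{\zeta_2}-C$.

On $E'$, either $n_{\zeta_2}=n^*$ or $\zeta_2=t_2$. In the second case, (A.14) gives $n_{\zeta_2}\ge\Sigma-\Xi'$, where
$$
\Xi':=1_E\left(k^2S\zeta_1+F_{\zeta_1}+\Xi+\left|\int_{\zeta_1}^{\zeta_2}H\,dB\right|+CS\right).
$$
By Itô's isometry and the bounds above, $\mathbb E\Xi'\le CS^{3/2}$. Since $n_{\zeta_2}\ge0$ and $n^*\le\Sigma$, in all cases
$$
n_{\zeta_2}\ge n^*\left(1_{E'}-\Xi'/\Sigma\right).
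$$
Thus $\mathbb En_{\zeta_2}\ge(1-CS^{-1/2})n^*$. Finally, $n^*\ge(1-CS^{-1/2})\Theta-CS$ by the choice of $n^*$. ∎

### A.8 Theorem 7

The first part follows from Theorem 5, because $\alpha\mathbb E\bar x_T=O(S)$ by Theorem 3.

For the second part, a follower who opts out can choose $P=1$, so $\alpha\sup_\pi W_\eta(\pi)\ge-1-\bar\lambda k^2S/2$. The response $\omega$ under the policy satisfies
$$
\alpha W_\eta(\omega)\le-\frac{\bar\lambda}2\|P-b\|^2\le-\frac{\bar\lambda}{2S}(\mathbb EX_S-bS)^2.
$$
Substituting these two bounds into the IR constraint proves the claim. ∎
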